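# Finite Horn Approximations of Shallow Ontologies: EL, ELI, or Nothing Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which non-Horn ontologies have a finite Horn approximation that preserves all EL⊥ subsumptions, over every signature, and which Horn language is needed. We give a complete answer for ALCI ontologies that are *shallow*, meaning that no type forces arbitrarily long role paths. These include all acyclic ALC ontologies and all ontologies without positive existential restrictions. There are three cases. In the first, EL⊥ suffices. In the second, EL⊥ fails and ELI⊥ suffices. In the third, every Horn approximation over a suitable signature acquires PSpace-hard data complexity when a fixed set of EL inclusions is added, and ExpTime-hard data complexity if it is sound on ABoxes. It is decidable which case applies, and the finite approximations can be computed. For shallow sources, it is also decidable whether a given EL⊥ ontology is an approximation over every signature.

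## 1 Introduction

An ontology written in an expressive description logic (DL) often has to be reused in a setting that supports only a Horn DL. Ideally, it is then replaced by a finite Horn ontology that loses no subsumption between EL concepts. Bötcher et al. [2019] showed that this can be impossible even for Horn sources.

Haga et al. [2020] took up non-Horn sources. They gave complete infinite approximation schemes and showed that finitely generating ELU ontologies, in particular acyclic ones, have finite EL approximations. They also found that this breaks down in the presence of ⊥ or value restrictions, where very small ontologies without any existential recursion have no finite EL⊥ approximation.

This raises two questions. First, which of these ontologies do have finite approximations, and can they be recognized? Second, is the failure a defect of EL⊥ that a richer Horn language would repair? OWL 2 EL, Horn-SROIQ and several classes of existential rules are far more expressive and still have polynomial data complexity.

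**Example 1.** Consider the ELU⊥ ontologies

- O₁ = { Person ⊑ Adult ⊔ Minor, Adult ⊓ Minor ⊑ ⊥, ∃party.Minor ⊑ Voidable },
- O₂ = O₁ ∪ { Loan ⊓ Voidable ⊑ ⊥ },
- O₃ = O₁ ∪ { ∃party.(Buyer ⊓ Minor) ⊓ ∃party.(Seller ⊓ Minor) ⊑ ⊥ }.

We shall see that O₁ is finitely approximable in EL⊥, and that O₂ is finitely approximable in ELI⊥ but not in EL⊥. Unless PTime = PSpace, O₃ is finitely approximable in none of the languages just mentioned.

Our main result is that these are the only three behaviours among shallow ALCI ontologies. Shallowness is a counterpart of finite generation for logics with negation. We require approximations over every signature, since an ontology that is being reused meets symbols other than its own.

We identify two obstructions, *leaks* and *forks*. A shallow ontology is finitely approximable in EL⊥ iff it has neither, and in ELI⊥ iff it has no fork (Theorem 1).

We then turn to arbitrary Horn languages that have polynomial data complexity and allow EL inclusions with fresh right-hand sides to be added. A fork defeats all of them (Theorem 2). Thus, if any such language finitely approximates a shallow ontology, ELI⊥ already does (Theorem 3). This is unconditional for approximations that are sound on ABoxes, and otherwise assumes PTime ≠ PSpace.

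Finally, we show that the classification is decidable (Theorem 4), and so is the correctness of a candidate EL⊥ approximation (Theorem 5). Haga et al. pose existence and verification as open problems; Lutz et al. [2012] had decided an existence problem for a syntactic fragment of ELU. Our results cover shallow ALCI sources over all signatures. They do not settle either problem for unrestricted ELU ontologies.

Known limits on Horn *rewritings* start from the fact that exact query answering with disjunction is coNP-hard [Cuenca Grau et al., 2013; Lutz and Wolter, 2017]. That fact says nothing about approximations, because EL subsumption under a fixed ALCI ontology is in PTime (see Lemma 2). Nor is finiteness alone the issue: unrestricted existential rules can simulate disjunctive ones for conjunctive queries [Zhang, 2022].

Our lower bound instead exploits that a Horn approximation must build products of arbitrarily many parts of the data. The cost of such products is familiar from least common subsumers [Baader et al., 1999] and concept learning [Funk et al., 2019].

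The appendix contains the proofs.

## 2 Preliminaries

We use standard DL syntax and semantics [Baader et al., 2017]. EL concepts are built from ⊤ and concept names using ⊓ and ∃r. The letter I adds inverse roles, U adds ⊔, and ⊥ adds the bottom concept. An *atom* is a concept name or an EL concept ∃r.D. Signatures are finite. Throughout, O is a finite and satisfiable ALCI ontology.

Individual names are constants that do not occur in ontologies, and we do not assume unique names. An ABox 𝒜 is a *tree* if its role assertions form a directed tree, with one assertion per edge. For an individual a in a tree 𝒜, let C_a be the EL concept that describes the subtree at a. Let C^a be the ELI concept that describes all of 𝒜 as seen from a. Then O, 𝒜 ⊨ D(a) iff O ⊨ C^a ⊑ D, and likewise for any first-order theory in place of O. At the root, C^a = C_a.

**Definition 1.** Let Σ ⊇ sig(O). A first-order theory O_T is a *Σ-approximation* of O if, for all EL⊥ concepts C, D over Σ,

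  O ⊨ C ⊑ D iff O_T ⊨ C ⊑ D.

It is *data-sound* if O_T, 𝒜 ⊨ D(a) implies O, 𝒜 ⊨ D(a) for all ABoxes 𝒜 and EL concepts D over Σ. We call O *finitely approximable in* a language 𝓛 if it has a finite Σ-approximation in 𝓛 for every Σ ⊇ sig(O).

Approximations may use auxiliary symbols outside Σ. For the target EL⊥ and Σ = sig(O), these are the projective approximations of Haga et al. [2020]. A larger Σ amounts to adding tautologies to O. Data-soundness corresponds to the soundness condition of their query-based approximations. Whatever the target language, we ask only that EL⊥ subsumptions be preserved.

Write ∀R.E as ¬∃R.¬E. The *type* of an element in a model of O is the set of subconcepts of O that it satisfies. Let 𝕋 be the set of all types that occur in models of O. We identify a type with the conjunction of its members and the negations of the remaining subconcepts.

**Definition 2.** O is *shallow with bound n* if there is no t ∈ 𝕋 and EL concept D of depth greater than n with O ⊨ t ⊑ D. It is *shallow* if it has some bound.

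We say that O has *no positive existential restrictions* if, for each C ⊑ D in O, the negation normal form of ¬C ⊔ D contains no ∃. Such ontologies may be recursive.

**Proposition 1.** *It is decidable whether O is shallow, and if so, a bound can be computed. Acyclic ALC ontologies and ontologies without positive existential restrictions are shallow.*

Given a bound n, we call an atom *small* if it is over sig(O) and has depth at most n, and *large* otherwise. Up to equivalence there are finitely many small atoms, and we fix representatives. No type entails a large atom.

## 3 ALCI-to-EL⊥ and ALCI-to-ELI⊥ Approximation

**Two Obstructions.** In EL⊥, what is derived about an individual depends only on what lies below it. In ELI⊥ it may depend on the whole ABox, but each consequence still concerns one definite individual. The following patterns violate these two properties.

**Definition 3.** Let 𝒜 be a tree ABox, over any signature, that is consistent with O.

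1. A *leak* consists of 𝒜, an individual y and an EL concept D such that O, 𝒜 ⊨ D(y) and O ⊭ C_y ⊑ D.
2. A *fork* consists of 𝒜, distinct r-successors y₁, …, y_k of one individual, where k ≥ 2, and an EL concept D. Every model of O and 𝒜 must satisfy one of D(y₁), …, D(y_k), and for each j, some model must satisfy only D(y_j).

**Example 2.** The ontologies in Example 1 are shallow by Proposition 1.

O₁ has neither obstruction, since models of disjoint subtrees can always be combined by making their ancestors Voidable.

O₂ has a leak, since Loan(a), party(a,y), Person(y) entail Adult(y). It has no fork. If a is asserted to be a Loan, each of its parties is separately barred from being a Minor. Otherwise we can make a Voidable, which leaves its parties unconstrained.

O₃ has a fork with D = Adult, formed by two Persons who are parties to a, one a Buyer and one a Seller. Example 3 of Haga et al. [2020] has a fork of the same shape, and their Example 4 has a leak.

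The next result does not need shallowness.

**Proposition 2.** *If O has a leak, it is not finitely approximable in EL⊥. If O has a fork, it is not finitely approximable in ELI⊥.*

**A Finite Approximation.** Let O be shallow. For types t, t′ and a role R, write t →_R t′ if the following hold for all subconcepts of O of the displayed forms:

- E ∈ t′ implies ∃R.E ∈ t;
- E ∈ t implies ∃R⁻.E ∈ t′.

Let O′ extend O by K ⊑ K for every small atom K, so that the types of O′ record the small atoms. For every type t of O′, take a fresh concept name N_t, read as "does not have type t". Figure 1 defines our approximations.

> (1) A ⊑ N_t, for concept names A ∈ sig(O) with A ∉ t
>
> (2) ∃r.⨅{N_t′ : t →_r t′} ⊑ N_t
>
> (3) ⨅{N_t : K ∉ t} ⊑ K, for K a small atom or ⊥
>
> (4) ∃r⁻.⨅{N_t′ : t′ →_r t} ⊑ N_t
>
> **Figure 1.** The EL⊥ ontology O^↑ consists of lines (1)–(3), and the ELI⊥ ontology O^↕ of all four lines. Types and → refer to O′, and r ranges over the role names in O.

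The scheme expresses arc consistency on types, in the manner of the canonical programs of Feder and Vardi [1998]. Lines (1)–(3) play the role of the finite part O_T^− of the scheme of Haga et al.

**Soundness and Completeness.** The scheme mentions only small atoms. The point is that, in the absence of forks, large atoms need no axioms.

**Lemma 1.** *Let O be shallow and without forks. Let 𝒜 be a tree consistent with O, and let O, 𝒜 ⊨ K(a) for a large atom K. If K is a concept name, then K(a) ∈ 𝒜. If K = ∃r.D, then O, 𝒜 ⊨ D(b) for some r(a,b) ∈ 𝒜.*

**Theorem 1.** *Let O be shallow.*

1. *O is finitely approximable in EL⊥ iff it has neither a fork nor a leak. In that case, O^↑ is a data-sound Σ-approximation for every Σ ⊇ sig(O) that avoids the names N_t.*
2. *O is finitely approximable in ELI⊥ iff it has no fork. In that case, the same holds for O^↕.*

Shallowness cannot simply be dropped. An ELU ontology has neither forks nor leaks, because models of disjoint subtrees can be placed in a context whose elements satisfy every ELU concept. Yet the ELU ontology in Proposition 2 of Haga et al. [2020] has no finite approximation.

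## 4 ALCI-to-Horn Approximation

Inverse roles overcome leaks. We now show that no tractable Horn feature overcomes forks. The argument does not depend on the syntax of the target.

**Definition 4.** A first-order theory is *Horn* if its models are closed under direct products. A *view* for a theory O_T is a finite set of EL inclusions whose right-hand sides are concept names that do not occur in O_T. A *tractable Horn language* is a class 𝓛 of finite Horn theories such that

1. O_T ∪ V ∈ 𝓛 whenever O_T ∈ 𝓛 and V is a view for O_T;
2. for every O_T ∈ 𝓛 and concept name G, it can be decided in time polynomial in the size of 𝒜 whether O_T, 𝒜 ⊨ G(a).

Examples are ELI⊥, EL⁺⁺ without concrete domains [Baader et al., 2005], Horn-SROIQ [Ortiz et al., 2011], frontier-guarded existential rules [Baget et al., 2011], and existential rules with a terminating Skolem chase [Marnette, 2009].

**Theorem 2.** *Let O be an ALCI ontology with a fork. There are a signature Σ ⊇ sig(O), views V₁ and V₂, and a concept name G such that the following hold for every Horn Σ-approximation O_T of O, finite or infinite, whose auxiliary symbols do not occur in the views.*

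1. *Deciding O_T ∪ V₁, 𝒜 ⊨ G(a) is PSpace-hard in data complexity, already for tree ABoxes.*
2. *If O_T is data-sound, then deciding O_T ∪ V₂, 𝒜 ⊨ G(a) is ExpTime-hard in data complexity.*

The same problems are in coNP when O_T is replaced by O, as O ∪ V_i is an ALCI ontology. So, unless coNP = PSpace, passing to a complete Horn approximation makes them harder.

The proof uses a fork as an AND gate. Since we do not know which y_j satisfies D, a concept over fresh symbols is certain to hold together with D only if it holds at *all* y_j. Nesting the gate lets us test whether a concept holds at many individuals at once. A view asks whether one of infinitely many concepts holds. Under a Horn theory, this is entailed only if one and the same concept works in all models. Together, the gates and the view therefore solve an intersection problem.

Combining Theorems 1 and 2 gives our main result.

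**Theorem 3.** *For a shallow ALCI ontology O, the following are equivalent.*

1. *O has no fork.*
2. *O is finitely approximable in ELI⊥.*
3. *O is finitely approximable, by data-sound approximations, in some tractable Horn language.*

*If PTime ≠ PSpace, data-soundness can be omitted from Point 3.*

## 5 Deciding Existence and Correctness

The definition of a fork quantifies over an ABox and a concept, both of unbounded size. Any branch of the concept may be matched in any branch of the ABox, so there is no evident way to read the two with one tree automaton. We use fresh concept names to keep different branches of the concept from interfering. The behaviours of concepts can then be generated from finitely many basic ones by two operations.

**Theorem 4.** *Given a shallow ALCI ontology, it is decidable whether it is finitely approximable in EL⊥, and whether it is finitely approximable in ELI⊥. If it is, an approximation can be computed.*

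**Theorem 5.** *Given a shallow ALCI ontology O and a finite EL⊥ ontology O_T, it is decidable whether O_T is a Σ-approximation of O for every Σ ⊇ sig(O) with Σ ∩ sig(O_T) ⊆ sig(O).*

## 6 Conclusion

For shallow ontologies and an open vocabulary, the choice of a target language reduces to two decidable tests. Leaks call for inverse roles. Forks rule out complete, data-sound approximation in every tractable Horn language. The algorithm returns a concrete leak or fork, which shows an ontology designer where completeness has to be given up.

We have not optimized the constructions, and the number of small atoms is non-elementary in the bound n. The exact complexity of the two tests remains open. So does the existence problem for ELU ontologies that are not finitely generating. There, generated successors can witness arbitrarily deep concepts, so fresh names can no longer be used to separate branches.

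## A Proofs for Proposition 1 and Lemma 1

### A.1 Preliminaries

For an ELI concept C and an EL⊥ concept D, let

  Ref(C, D) = { t ∈ 𝕋 : t ⊓ C ⊓ ¬D is satisfiable w.r.t. O },

and put Tp(C) = Ref(C, ⊥). Thus O ⊨ C ⊑ D iff Ref(C, D) = ∅. For X ⊆ 𝕋, let pre_R(X) be the set of t ∈ 𝕋 with t →_R t′ for some t′ ∈ X.

**Lemma 2.** *Let C, C′ be ELI concepts, D, D′ EL concepts, and K an atom or ⊥.*

- (a) Ref(C, D ⊓ D′) = Ref(C, D) ∪ Ref(C, D′).
- (b) Ref(C ⊓ C′, K) = Ref(C, K) ∩ Ref(C′, K).
- (c) Ref(∃r.C, ∃r.D) = Ref(⊤, ∃r.D) ∩ pre_r(Ref(C, D)).
- (d) Ref(∃R.C, K) = Ref(⊤, K) ∩ pre_R(Tp(C)), *unless K has the form ∃R.D.*
- (e) Ref(A, K) = Ref(⊤, K) ∩ Tp(A), *for concept names A ≠ K.*
- (f) t ∈ Ref(⊤, ∃r.D) *iff for each ∃r.E ∈ t there is t′ ∈ Ref(⊤, D) with E ∈ t′ and t →_r t′.*

*Proof.* Point (a) and all left-to-right directions are immediate.

For the converses, unravel the witnessing models into disjoint trees in which each edge has one role name and one direction. The following operations preserve the types of all elements, by induction on the subconcepts of O, and thus yield models of O:

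- identifying two roots of the same type;
- adding an R-edge from a root of type t to a root of type t′, where t →_R t′.

A successor of a root has no directed path back to it. Changes at the root therefore do not affect the EL concepts that the successor satisfies. A new incoming edge does not affect the EL concepts satisfied by a root.

For (b), identify the two roots. For (c) and (d), add an edge from the root that witnesses Ref(⊤, K), with K = ∃r.D in (c), to the other root. For (e), the type decides A if A ∈ sig(O), and otherwise we add A at the root.

For (f), take a tree model whose root has type t. Delete the subtrees at the r-successors of the root, and attach witnesses for the types t′ in their place. Every ∃r.E ∈ t is again satisfied, so all types are preserved. ∎

Suppose Ref(⊤, ∃r.D) = 𝕋. This holds if ∃r.D is large, and, for any O, if ∃r.D contains a symbol outside sig(O). Let ∃r.C₁, …, ∃r.C_k be the top-level conjuncts of C with role r. Then (b)–(e) give

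  Ref(C, ∃r.D) = Tp(C) ∩ ⋂_i pre_r(Ref(C_i, D)).  (∗)

If Z is a concept name that does not occur in O, C or D, then clearly

  Ref(Z ⊓ C, Z ⊓ D) = Ref(C, D) and Ref(C, Z ⊓ D) = Tp(C).  (∗∗)

**Lemma 3.** *Let Y be a set of r-successors of a in a tree 𝒜, and let D be an EL concept. Some model of O and 𝒜 falsifies D(y) for all y ∈ Y iff*

  Tp(C^a) ∩ ⋂_{y∈Y} pre_r(Ref(C_y, D)) ≠ ∅.

*Proof.* Add Z(y) to 𝒜 for all y ∈ Y, with Z fresh. A model as described exists iff the extended ABox does not entail ∃r.(Z ⊓ D) at a. Now apply (∗) and (∗∗). ∎

### A.2 Proof of Proposition 1

A concept of depth m implies some ∃r₁.⋯∃r_m.⊤, and a type entails only concepts over sig(O). So O is shallow iff only finitely many words r₁⋯r_m over its role names satisfy Ref(⊤, ∃r₁.⋯∃r_m.⊤) ≠ 𝕋. By Lemma 2(f), a computable finite automaton recognizes these words, reading from right to left. We can thus decide finiteness and compute the maximal length.

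Let O be acyclic. Replace each A ⊑ C by A ≡ A′ ⊓ C with A′ fresh, and unfold the definitions in a type t. The result is a satisfiable ALC concept, so it has a finite tree model. The definitions expand this to a model of O whose root has type t. As there are finitely many types, O is shallow.

If O has no positive existential restrictions, its models are closed under induced substructures. Let d be the maximal depth of a concept in O. Cutting a tree model at distance d from the root preserves the type of the root, so d is a bound. ∎

### A.3 Proof of Lemma 1

Let K be a large concept name with K(a) ∉ 𝒜. Then Lemma 2(b), (d) and (e) give Ref(C^a, K) = Tp(C^a) ≠ ∅, contrary to O, 𝒜 ⊨ K(a).

Let K = ∃r.D. By (∗) and Lemma 3, every model of O and 𝒜 satisfies D(y) for some r-successor y of a in 𝒜. Take a minimal set Y of successors with this property. It is non-empty because 𝒜 is consistent. If it had two or more elements, minimality would make it a fork. Hence Y = {b} and O, 𝒜 ⊨ D(b). ∎

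## B Proof of Proposition 2

The argument extends the one for Proposition 2 of Haga et al. [2020].

Take a leak or fork with ABox 𝒜 and concept D. Put Y = {y} for a leak and Y = {y₁, …, y_k} for a fork. Let w be the word of roles leading from the root to the members of Y, and write ∃w for the corresponding sequence of existential restrictions.

Let Σ consist of the symbols in O, 𝒜 and D, a fresh role name s and a fresh concept name Z. Suppose that O_T is a finite ELI⊥ Σ-approximation.

Obtain 𝒜_m by attaching an s-path of length m to every y ∈ Y, and let C_m be the concept of its root. Take a model of O and 𝒜, put each new individual in its own disjoint model of O, and interpret s exactly as asserted. This shows that C_m is satisfiable and that

  O ⊭ C_m ⊑ ∃w.∃s^{m+1}.⊤, whereas O ⊨ C_m ⊑ ∃w.(D ⊓ ∃s^m.⊤).

All three facts also hold for O_T.

Consider the standard universal model 𝒰 of O_T and 𝒜_m. It attaches trees of anonymous elements to the individuals and adds no edges between individuals. The number of isomorphism types of subtrees at anonymous elements is bounded by a number N that depends only on O_T. A directed path that leaves the individuals stays in one anonymous tree and moves away from its root.

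Let m > N. Let e be an element of 𝒰 that is reached from the root by w and satisfies D ⊓ ∃s^m.⊤. If e ∉ Y, then the m elements following e on its s-path are anonymous. Two of them carry isomorphic subtrees, so e has an infinite s-path. This contradicts the non-subsumption above. Hence O_T, 𝒜_m ⊨ D(y) for some y ∈ Y.

*Fork.* Under O_T, the tree 𝒜_m ∪ {Z(y)} entails ∃w.(Z ⊓ D) at its root. This is a subsumption over Σ, so it holds under O. Take a model of O and 𝒜 that falsifies D(y), interpret s as the total relation, and interpret Z as {y}. This is a countermodel.

*Leak.* Suppose in addition that O_T is an EL⊥ ontology. As 𝒜_m is consistent with O_T, its consequences at y depend only on the subtree at y. Thus C_y ⊓ ∃s^m.⊤ ⊑ D holds under O_T and hence under O. Since s is fresh, O ⊨ C_y ⊑ D, a contradiction. ∎

## C Proof of Theorem 1

The "only if" directions follow from Proposition 2.

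Every model of O becomes a model of O^↕ when N_t is interpreted as the set of elements whose O′-type is not t. So both ontologies are sound for subsumptions and data-sound. For completeness, we first treat small atoms.

**Lemma 4.** *Let C be an ELI concept in which the filler of every existential restriction is satisfiable w.r.t. O. Let K be a small atom or ⊥, with O ⊨ C ⊑ K. Then O^↕ ⊨ C ⊑ K. If C is an EL concept, then O^↑ ⊨ C ⊑ K.*

*Proof.* In this proof, types and Tp refer to O′. Let 𝒥 be a model of the respective ontology. We show by induction on C that d ∈ C^𝒥 and d ∉ N_t^𝒥 imply t ∈ Tp(C).

- For concept names in sig(O), use line (1). For other names and for ⊤, Tp(C) contains all types.
- For conjunctions, use Lemma 2(b).
- Let C = ∃r.C′ with r in O, and let e be a witness for d. By line (2), there is t′ with t →_r t′ and e ∉ N_t′^𝒥. Then t′ ∈ Tp(C′) by induction, and t ∈ Tp(C) by Lemma 2(d). For ∃r⁻.C′, use line (4) in the same way.
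- If C = ∃R.C′ and the role name of R is not in O, then Tp(C) contains all types because C′ is satisfiable.

Every type in Tp(C) contains K. So each d ∈ C^𝒥 satisfies N_t for all t with K ∉ t, and line (3) applies. ∎

Now assume that O has no fork and O ⊨ C ⊑ D. We may assume that ⊥ does not occur in C.

If C is unsatisfiable, apply Lemma 4 to a minimal unsatisfiable subtree of C. This gives O^↑ ⊨ C ⊑ ⊥.

Otherwise D is an EL concept and the tree 𝒜 of C is consistent with O. We show by induction on EL concepts E that, for all a,

  O, 𝒜 ⊨ E(a) implies O^↕, 𝒜 ⊨ E(a).

The cases of ⊤ and conjunctions are trivial. For small atoms, apply Lemma 4 to C^a. For large atoms, apply Lemma 1 and the induction hypothesis. Taking E = D and the root for a proves Point 2.

If O also has no leak, then O, 𝒜 ⊨ K(a) implies O ⊨ C_a ⊑ K. We can then apply Lemma 4 to the EL concept C_a, and the same induction works for O^↑. ∎

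## D Proofs of Theorems 2 and 3

### D.1 Views

Call the right-hand sides of a view its *view names*. An *unfolding* of a view name G is a concept without view names that is obtained from G by repeatedly replacing a view name with the left-hand side of one of its inclusions.

**Lemma 5.** *Let V be a view for a Horn theory O_T. Let G be a view name that has an unfolding, and let 𝒜 be an ABox without view names. Then O_T ∪ V, 𝒜 ⊨ G(a) iff O_T, 𝒜 ⊨ H(a) for some unfolding H of G.*

*Proof.* The "if" direction is clear. Conversely, suppose that for every unfolding H there is a model of O_T and 𝒜 that falsifies H(a).

The product of these models is a model of O_T and 𝒜. It falsifies every H(a), since its projections are homomorphisms. Interpret the view names by the least sets that satisfy V. Then G holds exactly where one of its unfoldings holds, so G(a) is false. ∎

Let s, s₀, s₁ be role names and P, P₀, P₁ concept names. Define the following views, with view names X and X′:

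- W₁ = { P ⊑ X, ∃s.(P₀ ⊓ X′) ⊑ X, ∃s.(P₁ ⊓ X′) ⊑ X, ∃s.(P₀ ⊓ X) ⊓ ∃s.(P₁ ⊓ X) ⊑ X′ };
- W₂ = { P ⊑ X, ∃s.(∃s₀.X ⊓ ∃s₁.X) ⊑ X }.

An instance of the *common unfolding problem* is a non-empty list of ABoxes ℬ_i over these role names and P, P₀, P₁, each with an individual b_i. The question is whether some unfolding of X holds at b_i in every ℬ_i, where ABoxes are read as interpretations.

**Lemma 6.** *The common unfolding problem is PSpace-hard for W₁, even if each ℬ_i is a tree with root b_i. It is ExpTime-hard for W₂.*

*Proof.* For W₁, take a quantified Boolean formula ∃x₁∀x₂⋯∃x_{2m−1}∀x_{2m} φ with φ in 3CNF. For each clause, build an s-tree of depth 2m.

- If x_j occurs in the clause, every node at depth j−1 has two children, labelled P₀ and P₁ respectively.
- Otherwise, every such node has one child, carrying both labels.
- A leaf is labelled P if the values chosen on its branch satisfy the clause.

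Each tree has at most eight branches. An unfolding of X is a strategy tree for the existential player. It holds at the root of a clause tree iff all its plays have length 2m and satisfy the clause. So a common unfolding exists iff the formula is true.

For W₂, we use that intersection non-emptiness for finite tree automata is ExpTime-hard [Seidl, 1994]. By the usual encoding of ranked trees, we may assume an alphabet of one constant and one binary symbol.

Turn each top-down automaton into an ABox whose individuals are its states and transitions, with the initial state as b_i. Assert P(q) if q accepts the constant. For each transition δ from q to (q₀, q₁), assert s(q,δ), s₀(δ,q₀) and s₁(δ,q₁). Unfoldings of X correspond to trees, and an unfolding holds at q iff its tree is accepted from q. ∎

### D.2 Main Proof

Fix a fork 𝒜₀, y₁, …, y_k, D. Let w be the role word from the root of 𝒜₀ to the y_j. Choose the symbols of Section D.1, a role name u and concept names Q and G so that none occurs in O, 𝒜₀ or D. For i = 1, 2, put

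  V_i = W_i ∪ { Q ⊓ X ⊑ G, ∃w.(D ⊓ ∃u.G) ⊑ G }.

Let Σ contain all symbols of O, 𝒜₀, V₁ and V₂ except the view names. The unfoldings of G are the concepts H_j(F), where F is an unfolding of X and

  H₀(F) = Q ⊓ F,  H_{j+1}(F) = ∃w.(D ⊓ ∃u.H_j(F)).

Take an instance of the common unfolding problem. Repeating ABoxes, we may assume that there are k^h of them, which increases their number by a factor of at most k. Build an ABox 𝒜 along the complete k-ary tree of depth h, using disjoint copies:

- the i-th leaf is a copy of ℬ_i ∪ {Q(b_i)}, with entry point b_i;
- each inner node is a copy of 𝒜₀, with its root as entry point;
- a u-edge leads from y_j in an inner node to the entry point of its j-th child.

Let a be the topmost entry point. The ABox 𝒜 has polynomial size, and it is a tree if all ℬ_i are trees with root b_i.

**Claim.** *If 𝒜 is a tree or O_T is data-sound, then O_T ∪ V_i, 𝒜 ⊨ G(a) iff the instance has a common unfolding for W_i.*

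("If".) Let F be a common unfolding. Put C₀ = Q ⊓ F, and let C_{j+1} be the concept of 𝒜₀ with ∃u.C_j added at each of y₁, …, y_k. Since every model of O and 𝒜₀ satisfies D at one of these individuals, induction gives O ⊨ C_j ⊑ H_j(F).

Hence O_T ⊨ C_h ⊑ H_h(F). As C_h holds at a in 𝒜, we obtain G(a).

("Only if".) By Lemma 5, O_T, 𝒜 ⊨ H_j(F)(a) for some j and F. Therefore O, 𝒜 ⊨ H_j(F)(a). For a tree, this is because the entailment is a subsumption over Σ; otherwise it is by data-soundness.

Fix a leaf ℓ. We show that F holds at b_ℓ in ℬ_ℓ. Form the disjoint union of the following models of O.

- For an inner node whose p-th child lies on the path to ℓ, take a model of 𝒜₀ in which D(y_p) holds and the other D(y_q) fail.
- For every other inner node, take any model of 𝒜₀.
- For every individual in a leaf, take a separate model containing it.

Interpret u, Q and the non-view symbols of Section D.1 exactly as asserted in 𝒜. The result is a model of O and 𝒜, so a satisfies H_j(F).

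Follow the path to ℓ. Suppose that the entry point of an inner node on it satisfies H_{j′}(F), and that the path continues to the p-th child. The entry point does not satisfy Q, so j′ ≥ 1. A w-path stays within the model chosen for this node. The only element there that satisfies D and has a u-edge is y_p. So the entry point of the p-th child satisfies H_{j′−1}(F).

Eventually b_ℓ satisfies some H_{j′}(F). The model containing b_ℓ has no outgoing u-edge, so j′ = 0. The symbols of F are interpreted as asserted, so F holds at b_ℓ in ℬ_ℓ. This proves the claim, and Theorem 2 follows by Lemma 6. ∎

For Theorem 3, Theorem 1 shows that Points 1 and 2 are equivalent and imply Point 3.

Suppose O has a fork. Take a Σ-approximation in a tractable Horn language, for the Σ of Theorem 2, and rename the view names apart from it. Adding V₁ puts a PSpace-hard problem in PTime. If the approximation is data-sound, adding V₂ puts an ExpTime-hard problem in PTime, which is impossible. ∎

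## E Proofs of Theorems 4 and 5

### E.1 States and Contexts

The *state* σ(C) of an EL concept C is the tuple of all sets Ref(C, K), for K a small atom or ⊥. We write σ_K for the components of a state σ, and compare and intersect states componentwise.

By Lemma 2, σ(C ⊓ C′) = σ(C) ∩ σ(C′). Moreover, σ(∃r.C) depends only on r and σ(C), because the filler of a small atom is a conjunction of small atoms. We denote it by r(σ(C)).

Concept names outside sig(O) have the same state as ⊤, and all role names outside sig(O) behave alike. So we let r range over the role names in O and one further name. By saturation, we can compute the finite set of all states. We also obtain, for each state σ, a concept C_σ of that state without concept names outside sig(O).

For an individual a in a tree, let its *context* U_a be 𝕋 if a is the root. Otherwise let U_a = Tp(∃r⁻.C′), where C^a = C_a ⊓ ∃r⁻.C′. The context does not depend on C_a. For K an atom or ⊥, Lemma 2 gives

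  Ref(C^a, K) = U_a ∩ Ref(C_a, K).

By Lemma 2(b) and (d), the possible contexts form the least family that contains 𝕋 and is closed under U ↦ pre_{r⁻}(U ∩ σ_⊥), for all r and all states σ. This family is computable.

### E.2 Profiles

The *profile* of an EL concept D is

  Pr(D) = { (σ(C), Ref(C, D)) : C an EL concept }.

Define two monotone operations on sets of such pairs:

- Π ⊕ Π′ consists of all (σ, X ∪ X′) with (σ, X) ∈ Π and (σ, X′) ∈ Π′.
- ⟨r⟩Π consists of all (σ, σ_⊥ ∩ ⋂_i pre_r(X_i)), where σ is a state and (σ¹, X₁), …, (σ^k, X_k) ∈ Π, k ≥ 0, satisfy σ ⊆ r(σ^i) for all i.

Let 𝔓 be the closure under these operations of the following basic sets, in each of which σ ranges over all states:

1. the set of all (σ, ∅);
2. for each small atom K, the set of all (σ, σ_K);
3. the set of all (σ, ∅) and (σ, σ_⊥).

The family 𝔓 is finite and computable.

**Lemma 7.** *Every profile is contained in a member of 𝔓, and every member of 𝔓 is contained in a profile.*

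*Proof.* The first statement follows by induction on D. The basic sets cover ⊤, small atoms and large concept names, respectively. Lemma 2(a) gives Pr(D ⊓ D′) ⊆ Pr(D) ⊕ Pr(D′). For large ∃r.D, equation (∗) gives Pr(∃r.D) ⊆ ⟨r⟩Pr(D).

For the second statement, call a concept name outside sig(O) a *marker*. By induction on the generation of Π ∈ 𝔓, we find a concept D with Π ⊆ Pr(D) such that every large top-level conjunct of D contains a marker. For each pair in Π, we fix a witnessing concept C.

*Basic sets.* Take D = ⊤, D = K and D = Z, respectively, where Z is a marker. The witnesses are C_σ and, in the third case, also C_σ ⊓ Z.

*The set ⟨r⟩Π.* Let D be the concept for Π. Let Z be a marker that occurs neither in D nor in its witnesses, and take ∃r.(Z ⊓ D).

Consider a pair of ⟨r⟩Π that is given by σ and pairs (σ^i, X_i) with witnesses C_i. The concept

  C_σ ⊓ ⨅_i ∃r.(Z ⊓ C_i)

has state σ, because σ ⊆ r(σ^i). By (∗) and (∗∗), it witnesses the pair. Here the r-successors within C_σ lack Z, so they impose no restriction beyond σ_⊥.

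*The set Π ⊕ Π′.* Let D and D′ be the concepts for Π and Π′. Rename markers so that D and its witnesses share none with D′ and its witnesses. Take D ⊓ D′.

Let C witness (σ, X) ∈ Π and C′ witness (σ, X′) ∈ Π′. Then C ⊓ C′ has state σ. Consider a top-level conjunct K of D.

- If K is small, then Ref(C′, K) = σ_K = Ref(C, K).
- If K is large, it contains a marker that does not occur in C′. Interpreting that marker as empty shows Ref(C′, K) = σ_⊥ ⊇ Ref(C, K).

In both cases Lemma 2(b) gives Ref(C ⊓ C′, K) = Ref(C, K). Thus Ref(C ⊓ C′, D) = X, and symmetrically Ref(C ⊓ C′, D′) = X′. By Lemma 2(a), C ⊓ C′ witnesses (σ, X ∪ X′). ∎

### E.3 Proof of Theorem 4

We claim that O has a fork iff there are a context U, a state σ, a role name r, a set Π ∈ 𝔓 and pairs (σ^i, X_i) ∈ Π with σ ⊆ r(σ^i) such that F = U ∩ σ_⊥ satisfies

  F ≠ ∅,  F ∩ pre_r(X_i) ≠ ∅ for each i,  F ∩ ⋂_i pre_r(X_i) = ∅.

Since repeated pairs can be omitted, this is a finite test.

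Suppose there is a fork, and let a be the parent of its y_i. Take U = U_a, σ = σ(C_a), and the pairs (σ(C_{y_i}), Ref(C_{y_i}, D)). By Lemma 7, these pairs lie in one member of 𝔓. The three conditions follow from Lemma 3.

Conversely, suppose the test succeeds. Lemma 7 provides a concept D and witnesses C_i for the pairs. Build a tree containing an individual a with context U and

  C_a = C_σ ⊓ ⨅_i ∃r.C_i.

Then Tp(C^a) = F. Let y_i be the successor of a that corresponds to C_i. By Lemma 3, the tree is consistent and every model satisfies some D(y_i), while no single D(y_i) is entailed. A minimal set of the y_i that still covers all models is a fork.

Now suppose that O has no fork. If it has a leak, it has one whose concept is a small atom. Indeed, a leak for a conjunction gives a leak for a conjunct. By Lemma 1, there is no leak for a large concept name, and a leak for a large ∃r.D gives a leak for D at a successor.

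So O has a leak iff there are a context U, a state σ and a small atom K with

  U ∩ σ_⊥ ≠ ∅,  U ∩ σ_K = ∅,  σ_K ≠ ∅.

This is again a finite test. Theorem 4 now follows from Proposition 1 and Theorem 1. ∎

### E.4 Proof of Theorem 5

Reject if O_T is unsatisfiable. Also reject if O has a fork or a leak. This is correct by Proposition 2, whose additional symbols can be chosen outside sig(O_T).

In the remaining case, Lemma 1 and the absence of leaks give the following property of O, for every bound n.

> (†) A satisfiable EL concept C is subsumed by a large atom K iff either K is a concept name and a top-level conjunct of C, or K = ∃r.D and C has a top-level conjunct ∃r.C′ with C′ subsumed by D.

In particular, the EL consequences of a satisfiable C have depth at most depth(C) + n.

Call an EL concept *plain* if it has no symbol from sig(O_T) ∖ sig(O). Assume without loss of generality that ⊥ occurs in O_T only as an entire right-hand side. Choose the bound n larger than the size of O_T.

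We use two standard properties of canonical models [Lutz and Wolter, 2010]. They carry over to EL⊥ for satisfiable concepts, to which no inclusion with right-hand side ⊥ ever applies.

1. If O_T ⊨ C ⊑ ∃r.D, then O_T ⊨ C′ ⊑ D for a top-level conjunct ∃r.C′ of C, or O_T has a subconcept ∃r.E with O_T ⊨ C ⊑ ∃r.E and O_T ⊨ E ⊑ D.
2. The consequences of such an E are the concepts true at the root of a computable interpretation over sig(O_T) with at most n elements.

By Property 2, the plain consequences of E are over sig(O). Their depth is either below n or unbounded, and we can decide which.

Call a subconcept ∃r.E of O_T with r ∈ sig(O) *reachable* if, under O_T, it subsumes a satisfiable plain concept. Reject if some reachable ∃r.E has plain consequences of unbounded depth, since this contradicts the depth bound for O.

Otherwise, by Property 1, O_T satisfies (†) for plain C and K. By induction on the right-hand side, O and O_T then agree on all required subsumptions iff they agree on those of the form C ⊑ K, with C plain and K a small atom or ⊥.

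It remains to decide reachability and this agreement. Extend the state of a plain concept C by the sets Ref(C, K) computed for O_T, where K ranges over ⊥, the small atoms and the atoms occurring in O_T. By Lemma 2, extended states are again compositional. So the finitely many extended states of plain concepts can be computed as in Section E.1, and both conditions can be read off from them. ∎
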